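# The Source Sample Complexity of Information Transfer in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much source data a target task needs when the two are trained through a shared module with separate output modules. Wu, Zhang and Ré (2020) gave a sufficient amount for two linear regression tasks. We determine the necessary and sufficient amount, up to constant factors, for every choice of task weights. Our error bound also replaces the norm of the whole target noise vector by the noise along one direction. With inverse-variance weights, joint training matches a lower bound that holds for all estimators. Pretraining followed by fitting the output module provably does not. Finally, we prove a per-task guarantee for joint training with general shared modules, which covers ReLU activations and linear modules of any capacity.

## 1 Introduction

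A common way to learn a task with few labels is to train it together with a related task that has many. The tasks share a feature module, and each keeps its own output module. Ideally the source pays for the shared features and the target pays only for its output module. This is difficult to prove. The objective is not convex, and the learned features depend on the target's own label noise.

Wu, Zhang and Ré (2020) analyzed this architecture for two linear regression tasks with different covariances. Their main theorem bounds the target's relative error by $6c+(1-3c)^{-1}\|\varepsilon_2\|/\|X_2\theta_2\|$ once the source has enough samples. Here $c$ is an error margin and $\varepsilon_2$ is the target's noise vector. The sample size scales as $\kappa^4/c^4$, where $\kappa$ is the condition number of the target data, and it grows with the norm of the target's labels. Later per-task analyses of this architecture take the tasks to have the same inputs (Yang et al., 2025; Liu et al., 2026), freeze the shared module (Du et al., 2021), or split the target sample (Chen et al., 2022).

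Our starting observation is that the two-task problem reduces exactly to a search over one scalar, the ratio of the two output modules. Label noise adds a drift to this search. The drift is proportional to the difference of the two weighted noise variances, so a suitable task weight cancels it.

The results have three components. For *task covariance*, we prove a sharp form of the theorem of Wu et al. For the *optimization scheme*, we prove matching lower bounds. Take unit noise variances, dimension $d$ and a fixed small failure probability. The effective source sample size needed for error margin $c$ is then of order

$$
\frac{d+\kappa^2}{c^2}+\kappa^2d\quad\text{for joint training},\qquad
\frac{d+\kappa^2}{c^2}+\frac{\kappa^2d}{c}\quad\text{with a frozen shared module}.
$$

No estimator improves on the first expression. For *model capacity*, we show that joint training with a general shared module of output dimension $r$ charges the target for only $r$ degrees of freedom.

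## 2 Three Components of the Sample Complexity

We set up the model and then treat the components in turn. The proofs are in Appendix A.

### 2.1 Modeling Setup

Task 1 is the source and task 2 is the target. Task $i$ has covariates $X_i\in\mathbb R^{m_i\times d}$ and labels $y_i=X_i\theta_i+\varepsilon_i$, with $\theta_i\neq0$. The noise vectors $\varepsilon_i\sim\mathcal N(0,\sigma_i^2I)$, $\sigma_i>0$, are independent of each other and of the covariates. Covariates are fixed unless stated otherwise.

For a weight $\alpha>0$, multi-task learning (MTL) minimizes

$$
\|X_1BA_1-y_1\|^2+\alpha\|X_2BA_2-y_2\|^2 \tag{1}
$$

over $B\in\mathbb R^d$ and $A_1,A_2\in\mathbb R$. For a global minimizer, write $\hat\theta_i=B^\star A_i^\star$ and $\mathrm{err}=\|\hat\theta_2-\theta_2\|/\|\theta_2\|$. The *two-stage estimator* instead takes $B$ to be the source's least squares solution and then fits $A_2$ on the target.

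**Notations.** Let $H_i=X_i^\top X_i$. Let $\kappa=\kappa(X_2)$ be the ratio of the extreme singular values of $X_2$, and let $s=\sin(\theta_1,\theta_2)\ge0$. The failure probability is $\delta\le1/e$, and $\ell=\log(1/\delta)$. Define

$$
n=\lambda_{\min}(H_1)\|\theta_1\|^2,\qquad
\tau=\frac{\sigma_2\sqrt\ell}{\|X_2\theta_2\|},\qquad
\sigma^2=\sigma_1^2+\alpha\sigma_2^2,\qquad
\zeta=|\sigma_1^2-\alpha\sigma_2^2|.
$$

We call $n$ the *effective source size*. The quantity $\tau$ is the order of the error of least squares when the direction of $\theta_2$ is known. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

**Problem statement.** Given $c\in[\kappa s,1/3]$, how large must $n$ be to guarantee $\mathrm{err}=O(c+\tau)$?

### 2.2 Task Covariance

Wu et al. draw the rows $x$ of $X_1$ independently, with $\mathbb E xx^\top=\Sigma_1$, $\|x\|^2\le L$ and $\theta_1^\top\Sigma_1\theta_1=1$. We call this the *random source model* and write $K=\kappa(\Sigma_1)$. For $\alpha=1$, their theorem states that with probability $1-\delta$,

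$$
m_1\gtrsim \frac{KL\log(d/\delta)}{\lambda_{\min}(\Sigma_1)}+\frac{K\kappa^2\|y_2\|^2}{c^2}+\frac{K^2\kappa^4\sigma_1^2\ell}{c^4}
\quad\Longrightarrow\quad
\mathrm{err}\le6c+\frac{\|\varepsilon_2\|}{(1-3c)\|X_2\theta_2\|}. \tag{2}
$$

**Example.** Let $\theta_1=\theta_2=e_1$, $H_1=nI$ and $H_2\propto\mathrm{diag}(1,\kappa^2,\dots,\kappa^2)$. The source's least squares solution has squared error about $\sigma_1^2d/n$. The target covariance magnifies this error by $\kappa^2$. An output module fitted on this solution therefore shrinks by a factor of about $1+\sigma_1^2\kappa^2d/n$, even with unlimited target data.

**Theory.** Joint training has the same effect, with $\zeta$ in place of $\sigma_1^2$. Define

$$
N_\alpha=\sigma^2\left(\frac{d+\kappa^2\ell}{c^2}+\kappa^2d\right)+\zeta\,\frac{\kappa^2d}{c}.
$$

**Theorem 1 (informal).** *In the random source model, for $c\in[\kappa s,1/3]$ and with high probability,*

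$$
m_1\gtrsim\frac{L\log(d/\delta)}{\lambda_{\min}(\Sigma_1)}+KN_\alpha
\quad\Longrightarrow\quad
\mathrm{err}\le3c+C\,\frac{\sigma_2\sqrt\ell}{\|X_2\theta_2\|}.
$$

The formal statement in Appendix A.1 holds for fixed covariates and includes a version for $m_2<d$. We compare it with (2).

- The factor $K^2\kappa^4/c^4$ becomes $K\kappa^2/c^2$.
- The term in $\|y_2\|^2$ disappears. The source need not outweigh the target in the loss.
- The noise term drops from $\|\varepsilon_2\|\approx\sigma_2\sqrt{m_2}$ to $\sigma_2\sqrt\ell$. When $\kappa=1$, single-task least squares already satisfies the bound in (2), so (2) cannot certify positive transfer. Theorem 1 certifies a gain of order $\sqrt{d/\ell}$ once $c\le\tau$.
- The terms in $\sigma_1^2d$ have no counterpart in (2). They are necessary, and (2) is false as stated without them. Appendix A.1 gives a counterexample.

### 2.3 Optimization Scheme

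We next show that $N_\alpha$ has the right order and identify an optimal weight. Fix $d,\kappa,c,\delta,\sigma_1,\sigma_2$ and a constant $M\ge1$. An estimator *succeeds* on an instance $(X_1,X_2,\theta_1,\theta_2)$ if $\mathrm{err}\le M(c+\tau)$ with probability at least $1-\delta$. Its *threshold* $n^\star$ is the infimum of the $n_0$ such that it succeeds whenever $n\ge n_0$, $\kappa(X_2)\le\kappa$ and $s\le c/\kappa$. Estimators may use all of the fixed parameters. Let

$$
N_{\rm opt}=\sigma_1^2\left(\frac{d+\kappa^2\ell}{c^2}+\kappa^2d\right).
$$

**Theorem 2.** *For every $M\ge1$ there is a constant $C_M$ such that the following hold whenever $d,\kappa,1/c,1/\delta\ge C_M$.*

*(a) Every estimator has $n^\star\ge N_{\rm opt}/C_M$.*

*(b) For every $\alpha>0$, MTL has $n^\star\ge N_\alpha/C_M$.*

*(c) The two-stage estimator has $n^\star\ge(N_{\rm opt}+\sigma_1^2\kappa^2d/c)/C_M$.*

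*(d) If the angle condition is relaxed to $s\le C_Mc/\kappa$, then every estimator has $n^\star=\infty$.*

For a large constant $M$, Theorems 1 and 2 show that the threshold of MTL is of order $N_\alpha$. The hard instances allow any source condition number, so the factor $K$ is needed as well.

**Algorithmic consequence.** Choose $\alpha$ within a factor $1\pm c$ of $\sigma_1^2/\sigma_2^2$. Then $\zeta\le c\sigma_1^2$ and $N_\alpha\le CN_{\rm opt}$, so MTL is optimal among all estimators. The gain over two-stage training can be polynomial. For $d=\kappa^2=c^{-2}$, $\sigma_1=1$ and fixed $\delta$, MTL needs $n\asymp c^{-4}$, whereas two-stage training needs $n\gtrsim c^{-5}$. The MTL solution is found by minimizing the univariate rational function (5) below.

### 2.4 Model Capacity

We now allow any shared module and any number of source tasks. Stack the source labels as $y_1=f^*+\sigma_1g$, and write $y_2=u^*+\sigma_2h$, with $g,h$ independent standard Gaussian vectors. Let $\mathcal M$ be the set of pairs $(f,u)$ of source and target predictions that the network can produce. MTL minimizes $\|f-y_1\|^2+\alpha\|u-y_2\|^2$ over $\mathcal M$.

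Fix a pair $(f^*,u_0)\in\mathcal M$, where $u_0$ need not equal $u^*$. Let $\mathcal F$ and $\mathcal U$ be the two projections of $\mathcal M$, and put

$$
w_1(x)=\sup_{f\in\mathcal F\setminus\{f^*\}}\frac{|\langle x,f-f^*\rangle|}{\|f-f^*\|},\qquad
w_2(x)=\sup_{u\in\mathcal U\setminus\{u_0\}}\frac{|\langle x,u-u_0\rangle|}{\|u-u_0\|}.
$$

Let $p\ge\max\{\mathbb Ew_1(g)^2,\ \mathbb Ew_2(h)^2,\ r+\ell\}$, where $r\ge1$ is the output dimension of the shared module. The number $p$ plays the role of a parameter count.

**Theorem 3.** *Let $T=\{f\in\mathcal F:\|f-f^*\|\le8\sigma\sqrt p\}$. Suppose there is a map $\Phi:T\to\mathbb R^{m_2\times r}$ such that:*

- *$\{u:(f,u)\in\mathcal M\}$ is the column span of $\Phi(f)$, for every $f\in T$;*
- *$\Phi(f^*)$ has orthonormal columns;*
- *$\|\Phi(f)-\Phi(f')\|\le\rho\|f-f'\|$ on $T$, in spectral norm.*

*If $\rho\sigma\sqrt p\le1/C$, then with probability at least $1-\delta$ every MTL solution $(\hat f,\hat u)$ satisfies*

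$$
\|\hat u-u^*\|\le C\left(\|u_0-u^*\|+\rho\sigma\sqrt p\,\|u_0\|+\sigma_2\sqrt{r+\ell}\right).
$$

The hypothesis says that the source predictions determine the target features in a Lipschitz way. No convexity is assumed, and the output modules are unbounded. We verify the hypothesis in two models, redefining $n,\kappa,s$ as indicated.

*The linear model of capacity $r$.* Here $B\in\mathbb R^{d\times r}$. There are $k$ source tasks, with covariates satisfying $\lambda I\preceq X^{(i)\top}X^{(i)}\preceq K\lambda I$. Their parameter matrix $\Theta\in\mathbb R^{d\times k}$ has rank $r$ and $r$-th singular value $\vartheta$. Let $s$ be the sine of the angle between $\theta_2$ and the column span of $\Theta$. Set $n=\lambda\vartheta^2$, $\kappa=\kappa(X_2)$ and $p=C(Kr(d+k)+\ell)$.

*The ReLU model.* The predictions are $A_i\,\mathrm{ReLU}(X_iB)$ with $r=1$. The true predictions are $f^*=\mathrm{ReLU}(X_1\theta_1)$ and $u^*=\mathrm{ReLU}(X_2\theta_2)$. The matrix $X_1$ has $m_1\ge C(d+\ell)$ independent standard Gaussian rows, and $X_2$ is arbitrary. Set $n=m_1\|\theta_1\|^2$, $\kappa=\|X_2\|\|\theta_2\|/\|u^*\|$ and $p=C(d\log(e(m_1+m_2)/d)+\ell)$. Assume $\theta_1^\top\theta_2>0$ and $\kappa s\le1/3$.

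**Corollary 4.** *In either model, if $n\ge C\sigma^2\kappa^2p$, then with probability at least $1-2\delta$,*

$$
\frac{\|\hat u-u^*\|}{\|u^*\|}\le C\left(\kappa s+\kappa\sigma\sqrt{\frac pn}+\frac{\sigma_2\sqrt{r+\ell}}{\|u^*\|}\right).
$$

These bounds concern prediction error on the target inputs. We do not claim that they are optimal.

## 3 Related Work

**Hard parameter sharing.** The model and the question come from Wu et al. (2020). Yang et al. (2025) derive precise asymptotics for the pooled estimator without output modules. They include output modules when all tasks have one design matrix. Liu et al. (2026) point out that (2) does not show whether transfer helps, and they prove a finite-sample per-task bound for linear modules of general capacity. Their tasks also share one design matrix, which makes the solution a truncated SVD. Our results allow different designs, where this formula is unavailable.

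**Representation learning.** Maurer et al. (2016) bound the task-averaged risk of joint training. Du et al. (2021) and Tripuraneni et al. (2021) show that the target pays for $r$ parameters when the shared module is frozen. Chen et al. (2022) analyze weighted joint training with a split target sample. Freezing and splitting both make the features independent of the noise used to fit the output module, and Theorem 3 needs neither. Theorem 2(c) also shows that no analysis of the two-stage estimator can reach $N_{\rm opt}$ in general. Tian et al. (2023) and Kim (2026) study other estimators that adapt to task similarity. Cai et al. (2026) give sharp rates for estimating an exactly shared subspace.

**Errors in variables.** For $\alpha=\sigma_1^2/\sigma_2^2$, our scalar objective has the form of the limited-information likelihood of Anderson and Rubin (1949). That this likelihood avoids the bias of two-stage least squares is classical (Bekker, 1994). The closest analysis is that of Zhao et al. (2020), who study the same profile likelihood in Mendelian randomization. For exactly proportional vectors and coordinate variances of a common order, they prove consistency and asymptotic normality of the ratio. We add a finite-sample analysis for arbitrary spectra, a nonzero angle and any weight, together with matching lower bounds for the parameter vector.

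**Task weights and proof techniques.** Kendall et al. (2018) proposed inverse-variance task weights for deep networks. The proof of Theorem 3 combines Gaussian comparison with the rotation argument of Maurey and Pisier (Pisier, 1986). It is related in spirit to the work of Kur et al. (2023) on the stability of least squares.

## 4 Conclusions and Future Work

We determined the effective source size that two-task linear MTL needs, and showed that inverse-variance weighting makes it optimal among all estimators. We also proved a per-task guarantee for jointly trained general modules.

Two questions remain. First, what is the sharp threshold for $r>1$ and for ReLU modules? Second, our lower bounds use fixed covariates, so they do not address the term $L\log(d/\delta)/\lambda_{\min}(\Sigma_1)$ in Theorem 1. What happens when the source covariates are rank deficient?

## A Deferred Details of Section 2

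Multiplying the target's predictions, labels and noise level by $\sqrt\alpha$ reduces every statement about MTL to $\alpha=1$. We assume $\alpha=1$ in the proofs.

### A.1 Proof of Theorem 1

Define

$$
\mathcal R(n)=\sigma\sqrt{\frac{d+\kappa^2\ell}{n}}+\frac{\zeta\kappa^2d}{n}.
$$

**Theorem 1 (formal).**

*(i) Suppose $X_2$ has full column rank, $\kappa s\le1/3$ and $n\ge C\sigma^2\kappa^2(d+\ell)$. With probability at least $1-\delta$, every global minimizer of (1) satisfies*

$$
\mathrm{err}\le2\kappa s+C(\tau+\mathcal R(n)).
$$

*In particular, if $c\in[\kappa s,1/3]$ and $n\ge CN_\alpha$, then $\mathrm{err}\le3c+C\tau$.*

*(ii) In the random source model, the last bound holds with probability at least $1-2\delta$ when $m_1\ge 8L\log(d/\delta)/\lambda_{\min}(\Sigma_1)+CKN_\alpha$.*

*(iii) Let $X_2$ have any rank, and redefine $\kappa=\|X_2\|\|\theta_2\|/\|X_2\theta_2\|$. Suppose $\kappa s\le1/4$ and $n\ge C\sigma^2\kappa^2(d+\ell)+4\alpha\|X_2\|^2\|\theta_2\|^2$. Then $\mathrm{err}\le C(\kappa s+\tau+\mathcal R(n))$ with probability at least $1-\delta$.*

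The proof has three steps. We reduce (1) to a scalar problem, bound its noise uniformly, and then locate its minimizer.

**The scalar problem.** Let $H_1^{-1/2}H_2H_1^{-1/2}$ have eigenvalues $\mu_j$ and orthonormal eigenvectors $o_j$. Write $v_{[j]}=o_j^\top H_1^{1/2}v$. Up to an additive constant, the loss at $\beta_i=BA_i$ equals

$$
\sum_{j=1}^d\big((\beta_1-\theta_1)_{[j]}-\sigma_1g_j\big)^2+\sum_{j=1}^d\big(\sqrt{\mu_j}(\beta_2-\theta_2)_{[j]}-\sigma_2h_j\big)^2. \tag{3}
$$

The $g_j,h_j$ are independent standard Gaussians. When $\mu_j=0$, the variable $h_j$ is a dummy.

Every feasible pair with $\beta_1\ne0$ has the form $(\beta,t\beta)$. For fixed $t$, the minimizer is

$$
\beta_{[j]}=\frac{\theta_{1[j]}+\sigma_1g_j+t\sqrt{\mu_j}(\sqrt{\mu_j}\theta_{2[j]}+\sigma_2h_j)}{1+t^2\mu_j}. \tag{4}
$$

Put $\Delta_t=\theta_2-t\theta_1$ and $\xi_j(t)=\sigma_2h_j-t\sqrt{\mu_j}\sigma_1g_j$. The minimum value is

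$$
Q(t)=\sum_j\frac{(\sqrt{\mu_j}\Delta_{t[j]}+\xi_j(t))^2}{1+t^2\mu_j}=|\Delta_t|_t^2+2\Lambda_t(\Delta_t)+V(t), \tag{5}
$$

where

$$
|v|_t^2=\sum_j\frac{\mu_jv_{[j]}^2}{1+t^2\mu_j},\qquad
\Lambda_t(v)=\sum_j\frac{\sqrt{\mu_j}v_{[j]}\xi_j(t)}{1+t^2\mu_j},\qquad
V(t)=\sum_j\frac{\xi_j(t)^2}{1+t^2\mu_j}.
$$

We have $|v|_t\le\|X_2v\|$. If $H_2$ is invertible, then $|v|_t^2=v^\top(H_2^{-1}+t^2H_1^{-1})^{-1}v$. Set

$$
J=|\theta_1|_1^2,\quad b=|\Delta_1|_1,\quad\mu=\max_j\mu_j,\quad\omega=\min(1,\mu),\quad\Xi^2=\sigma_1^2\|g\|^2+\sigma_2^2\|h\|^2.
$$

Cauchy–Schwarz gives $V(t)\le\Xi^2$. Hence $\sqrt{Q(t)}$ and $|\Delta_t|_t$ differ by at most $\Xi$. Any global minimizer has value at most $Q(1)$ in (3), so it satisfies

$$
\|X_i(\hat\theta_i-\theta_i)\|\le b+2\Xi,\qquad i=1,2. \tag{6}
$$

Let $\mathcal I=[1/6,3]$ if $\mu\ge1$, and $\mathcal I=[-3/\sqrt\mu,3/\sqrt\mu]$ otherwise. For $t\in\mathcal I$, the seminorms $|\cdot|_t$ and $|\cdot|_1$ agree up to a factor of 6. The mean $\bar V(t)=\mathbb EV(t)$ satisfies

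$$
\bar V'(t)=(\sigma_1^2-\sigma_2^2)\sum_j\frac{2t\mu_j}{(1+t^2\mu_j)^2}. \tag{7}
$$

This is the drift described in the introduction.

**Lemma 5.** *With probability at least $1-\delta$, we have $\Xi\le C\sigma\sqrt{d+\ell}$ and, for all $t\in\mathcal I$ and $v\in\mathrm{span}(\theta_1,\theta_2)$,*

$$
|\Lambda_t(v)|\le C\sqrt\ell\,(\sigma_2+\sigma_1|t|\sqrt\omega)\,|v|_1,\qquad
|\partial_t\Lambda_t(v)|\le C\sigma\sqrt\ell\,|v|_1,
$$

$$
|\bar V'(t)|\le C\zeta\omega d|t|,\qquad
|V'(t)-\bar V'(t)|\le C\sqrt{(d+\ell)\ell}\,\big(\sigma^2\omega|t|+\sigma_1\sigma_2\sqrt\omega\big).
$$

*Proof.* The bound on $\Xi$ is a chi-squared tail bound. Put $x=t\sqrt\omega\in[-3,3]$, $k_j=\sqrt{\mu_j/\omega}$ and $\psi_j=(1+x^2k_j^2)^{-1}$. On $\mathcal I$, either $x\ge1/6$ or all $k_j\le1$. Therefore $\chi_j=(1+k_j^2)\psi_j\le36$. Since
$$\chi_j'=-2x\frac{k_j^2}{1+k_j^2}\chi_j^2,$$
the first two derivatives of $\chi_j$ are also bounded by $C$.

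Each of $\psi_j$, $k_j\psi_j$, $\sqrt{1+\mu_j}\,\psi_j$ and $k_j\sqrt{1+\mu_j}\,\psi_j$ equals $\chi_j$ times a constant in $[0,1]$. Direct calculation gives

$$
\Lambda_t(v)=\sum_j\sqrt{\frac{\mu_j}{1+\mu_j}}\,v_{[j]}\cdot\sqrt{1+\mu_j}\,\psi_j\,(\sigma_2h_j-xk_j\sigma_1g_j),
$$

$$
\frac{dV}{dx}=2x\sum_jk_j^2\psi_j^2(\sigma_1^2g_j^2-\sigma_2^2h_j^2)-2\sigma_1\sigma_2\sum_jk_j\psi_j(2\psi_j-1)g_jh_j.
$$

Taking expectations gives the bound on $\bar V'$.

Now consider any sum $F(x)=\sum_jc_j(x)Y_j$ with $|c_j|,|c_j'|\le C$ and independent centered $Y_j$. Apply Minkowski's inequality in $L^{\ell+C}$ to $\sup|F|\le|F(x_0)|+\int|F'|$, and then Markov's inequality. With probability at least $1-\delta/20$, the supremum is at most:

- $C\sqrt\ell\,(\sum_j\mathrm{Var}\,Y_j)^{1/2}$, if the $Y_j$ are Gaussian;
- $C\sqrt{(d+\ell)\ell}$ times the largest sub-exponential norm of the $Y_j$, by Bernstein's moment bound.

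Apply the second bound to the two centered sums in $dV/dx$. Apply the first to the $h$-sum and the $g$-sum in $\Lambda_t(v)$ and to their derivatives, keeping the factor $x$ outside the $g$-sum. By linearity, it suffices to treat a $|\cdot|_1$-orthonormal basis of the span modulo null vectors, which has at most two elements. A union bound finishes the proof. ∎

The next lemma makes no assumption on condition numbers.

**Lemma 6.** *Suppose $b\le0.4\sqrt J$ and $\eta:=\sigma\sqrt{\omega(d+\ell)/J}\le1/C$. Let*

$$
E=\sqrt{(\sigma_2^2+\omega\sigma_1^2)\ell}+\zeta\omega d/\sqrt J.
$$

*On the event of Lemma 5, a global minimizer exists. Every global minimizer has $\hat\theta_2=\hat t\hat\theta_1$, where $\hat t\in\mathcal I$ minimizes $Q$ over $\mathbb R$, and*

$$
|\hat t-1|\le C(b+E)/\sqrt J,\qquad|\Delta_{\hat t}|_{\hat t}\le1.1\,b+CE.
$$

*Proof.* The assumption on $\eta$ gives $\Xi\le0.01\sqrt{J/\omega}$, so $\sqrt{Q(1)}\le0.41\sqrt{J/\omega}$. Since $\mu_j/(1+\mu_j)\le\omega$, we have $\|X_1\theta_1\|^2\ge J/\omega$. Thus (3) exceeds $Q(1)$ whenever $\beta_1=0$.

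Suppose $Q(t)\le Q(1)$. Then $|\Delta_t|_t\le0.42\sqrt{J/\omega}$, while $|\Delta_t|_1\ge(|t-1|-0.4)\sqrt J$.

- If $\mu\ge1$, use $|v|_1\le\max(1,|t|)|v|_t$. This gives $|t-1|\le0.4+0.42\max(1,|t|)$, so $t\in[0.18,2.42]$.
- If $\mu<1$, use $|v|_1\le\sqrt{1+t^2\mu}\,|v|_t$. For $|t|\ge3/\sqrt\mu$ this gives $|t|-1.4\le0.45|t|$, which is impossible because $|t|\ge3$.

So $Q$ attains its minimum, and only in $\mathcal I$.

Let $D=|\hat t-1|\sqrt J$ and $z=|\Delta_{\hat t}|_{\hat t}$. Then $D\le|\Delta_{\hat t}|_1+b\le C(z+b)$. For $t$ between $1$ and $\hat t$ we have $|t|\le1+D/\sqrt J$. Using $\zeta\le\sigma^2$ and $\sigma\sqrt{\omega\ell}\le\min(E,\eta\sqrt J)$, Lemma 5 yields

$$
|\Lambda_t(v)|\le C(E+\eta D)|v|_1,\qquad|V'(t)|\le C(E+\eta D)\sqrt J.
$$

Substituting into $Q(\hat t)\le Q(1)$ gives $z^2-b^2\le C(E+\eta D)(z+b)$. Hence $z\le b+C(E+\eta D)$. For small $\eta$, this and $D\le C(z+b)$ give $D\le C(b+E)$, and then $z\le1.1b+CE$. ∎

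*Proof of Theorem 1.* Multiplying $X_i$ by a nonzero scalar and dividing $\theta_i$ by it leaves the statement unchanged. So assume that $\|\theta_2\|=1$ and that $\theta_1$ is the orthogonal projection of $\theta_2$ onto the line through $\theta_1$. Then $\|\Delta_1\|=s$, $8/9\le\|\theta_1\|^2\le1$ and $H_1\succeq nI$. Write $S=\|X_2\theta_2\|^2$ and $\mathcal E=\tau+\mathcal R(n)$. We work on the event of Lemma 5.

(i) Let $a=\lambda_{\min}(H_2)\le S$, so that $b\le\kappa s\sqrt a$ and $\mu\le\kappa^2a/n$. Let $\gamma\le1/9$ be a small absolute constant, chosen below. If $a\ge\gamma n$, then (6) gives $\mathrm{err}\le\kappa s+2\Xi/\sqrt{\gamma n}$, which suffices.

Suppose $a<\gamma n$. The constants in this case do not depend on $\gamma$. We have

$$
|v|_t^2\ge a\|v\|^2/(1+\gamma t^2). \tag{8}
$$

Thus $J\ge0.8a$, $b\le0.4\sqrt J$ and $\omega/J\le1.25\kappa^2/n$. So Lemma 6 applies.

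If $\mu\ge1$, then $1/J\le1.25\kappa^2/n$. If $\mu<1$, then $J\ge\|X_2\theta_1\|^2/2\ge(1-\kappa s)^2S/2$. In both cases $E/\sqrt J\le C\mathcal E$, and therefore $|\hat t|\le C(1+\mathcal E)$.

Decompose

$$
\hat\theta_2-\theta_2=\hat t(\hat\theta_1-\theta_1)-\Delta_{\hat t}. \tag{9}
$$

By (6), $\|\hat\theta_1-\theta_1\|\le\sqrt\gamma\,\kappa s+C\sigma\sqrt{(d+\ell)/n}\le1$. So the first term has norm at most $C\sqrt\gamma\,\kappa s+C\mathcal E$.

For the second term, let $C_1$ be the constant in the conclusion of Lemma 6.

- If $C_1E\le0.4\kappa s\sqrt a$, then $|\hat t|\le C$ and $|\Delta_{\hat t}|_{\hat t}\le1.5\kappa s\sqrt a$. By (8), $\|\Delta_{\hat t}\|\le1.5\kappa s\sqrt{1+C\gamma}$.
- Otherwise $b\le CE$, and $\|\Delta_{\hat t}\|\le s+|\hat t-1|\le s+C\mathcal E$.

Choosing $\gamma$ small gives $\mathrm{err}\le2\kappa s+C\mathcal E$.

(ii) By the matrix Chernoff bound (Tropp, 2015), $\lambda_{\min}(H_1)\ge m_1\lambda_{\min}(\Sigma_1)/2$, except with probability $d\exp(-m_1\lambda_{\min}(\Sigma_1)/(8L))\le\delta$. In the original normalization $\|\theta_1\|^2\ge1/\|\Sigma_1\|$, so $n\ge m_1/(2K)$. Apply (i) conditionally on $X_1$.

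(iii) Here $\mu\le\kappa^2S/n\le1/4$ and $b\le\kappa s\sqrt S$. Also $J\ge0.8(1-\kappa s)^2S\ge0.45S$. So Lemma 6 applies, $E/\sqrt J\le C\mathcal E$, and $|\hat t-1|\le C(\kappa s+\mathcal E)$. By (6), $\|\hat\theta_1-\theta_1\|\le s/2+C\sigma\sqrt{(d+\ell)/n}\le1$. Now use (9) with $\|\Delta_{\hat t}\|\le s+|\hat t-1|$. ∎

**A counterexample to (2).** Let the source rows be uniform on $\{\pm\sqrt d\,e_j\}_{j\le d}$. Take $\sigma_1=1$, $\theta_1=\theta_2=e_1$, $X_2=I$, a noiseless target and $c=d^{-1/4}$. For fixed $\delta$ and large $d$, the hypothesis of (2) holds with $m_1=\lceil Cd\log d\rceil$.

With high probability $H_1$ is within a factor 2 of $m_1I$, and the source's least squares solution $\bar\theta$ has $\sin(\bar\theta,e_1)\asymp(\log d)^{-1/2}$. Comparison with $(B,A_1,A_2)=(\bar\theta,1,0)$ gives $\|X_1(\hat\theta_1-\bar\theta)\|\le1$. Hence $\mathrm{err}\ge\sin(\hat\theta_1,e_1)\gtrsim(\log d)^{-1/2}$, which exceeds $6c$. The proof of (2) treats $B^\star$ as independent of $\varepsilon_1$, and so loses the dimension.

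### A.2 Proof of Theorem 2

In this section $C_M$ denotes constants depending only on $M$. All instances have $H_1=n\,\mathrm{diag}(K,1,\dots,1)$ for an arbitrary $K\ge1$. The first coordinate of $\theta_1$ is 1, so the effective source size is at least $n$. A failure on such an instance proves $n^\star\ge n$. If $H_1=m_1\Sigma_1$ with $\theta_1^\top\Sigma_1\theta_1\asymp1$, then $m_1\asymp Kn$.

Unless stated otherwise, $H_2=a\,\mathrm{diag}(1,\kappa^2,\dots,\kappa^2)$. The two single-task least squares solutions are sufficient statistics, and their coordinates have independent noise.

**Parts (a) and (d).** Set $\epsilon=9Mc$, $\upsilon=18M/\kappa$ and $a=\sigma_2^2\ell/(4\epsilon^2)$. Consider targets with first coordinate $t\in\{1,1+\epsilon\}$, with $\|\theta_2\|\le2$, and whose last $d-1$ coordinates have norm at least $\upsilon$. These have $\tau\le c$. On success, $\|\hat\theta_2-\theta_2\|\le4Mc<\epsilon/2$, which identifies $t$.

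By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. This exceeds $4\delta$ if $\mathrm{KL}\le\ell/2$ and $\delta<1/64$. The target's first coordinate contributes $a\epsilon^2/(2\sigma_2^2)=\ell/8$ to the divergence.

*The angle condition.* Fix $u\in\mathbb R^{d-1}$ of norm $\upsilon$, and take $\theta_1=(1,u)$, $\theta_2=(t,u)$. Then $s\le\epsilon\upsilon=162M^2c/\kappa$, and $\mathrm{KL}=\ell/8$ for every $n$. This proves (d).

*The term $\kappa^2\ell/c^2$.* Take instead $\theta_1=(1,u/t)$ and $\theta_2=(t,u)$, so that $s=0$. Then $\mathrm{KL}\le\ell/8+n\upsilon^2\epsilon^2/(2\sigma_1^2)$. This is at most $\ell/2$ for $n=\sigma_1^2\kappa^2\ell/(C_Mc^2)$.

*The term $\kappa^2d$.* We may assume $d\ge C_M\ell/c^2$, since otherwise the previous term dominates. Draw $u\sim\mathcal N(0,\frac{4\upsilon^2}{d-1}I)$, and take $\theta_1=(1,u)$, $\theta_2=t\theta_1$. With probability at least $1-\delta$ we have $\upsilon\le\|u\|\le3\upsilon$. So a successful estimator gives a test whose two errors are each at most $2\delta$.

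For $j\ge2$, divide the $j$-th coordinates of the two least squares solutions by their noise standard deviations. Under the mixture, the resulting pairs are independent with law $\mathcal N(0,I+v_tv_t^\top)$, where

$$
v_t=(\sqrt{q_1},\,t\sqrt{q_2}),\qquad q_1=\frac{4n\upsilon^2}{\sigma_1^2(d-1)},\qquad q_2=\frac{4\ell}{c^2(d-1)}.
$$

Two centered Gaussians with covariances $\succeq I$ at Frobenius distance $x\le1/2$ have divergence at most $x^2$. Here $x^2\le9\epsilon^2q_2(q_1+q_2)$. Therefore

$$
\mathrm{KL}\le\ell/8+CM^2\ell(q_1+q_2)\le\ell/2\qquad\text{for }n=\sigma_1^2\kappa^2d/C_M.
$$

*The term $d/c^2$.* We may assume $d\ge\kappa^2\ell$. Take $H_2=(\sigma_2^2\ell/c^2)I$ and $\theta_1=\theta_2=(1,u)$, with $u\sim\mathcal N(0,vI)$ and $v=\epsilon^2/(d-1)$. Then $\tau\le c$.

For $n=\sigma_1^2d/(C_Mc^2)$, the data have precision $n/\sigma_1^2+\ell/c^2\le1/v$ per coordinate of $u$. So the posterior is Gaussian with covariance at least $vI/2$. By Anderson's inequality, every estimator $\hat u$ has

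$$
\Pr(\|\hat u-u\|\le\epsilon/2)\le\Pr\big(\chi^2_{d-1}\le(d-1)/2\big)\le1/4.
$$

Success would make this probability at least $(1-\delta)\Pr(\|u\|\le1)>1/4$. This completes (a).

**Part (c).** Take $\theta_1=\theta_2=e_1$ and $n=\sigma_1^2\kappa^2d/(40Mc)$. Let $B$ be the source's least squares solution, and put $x=\kappa^2\sum_{j\ge2}B_j^2/B_1^2$. As $a\to\infty$, we have $\tau\to0$, and the first coordinate of the two-stage estimate converges in probability to $1/(1+x)$.

With probability at least $0.9$, $|B_1|\le2$ and $\sum_{j\ge2}B_j^2\ge\sigma_1^2d/(2n)$. Then $x\ge5Mc$, and $x/(1+x)>2Mc$. So the estimator fails for large $a$. Combine this with (a).

**Part (b).** We first show that for every $n\ge C_M\sigma^2\kappa^2(d+\ell)$ there is an instance with

$$
\Pr\big(\mathrm{err}\ge M\tau+\mathcal R(n)/C_M\big)>\delta. \tag{10}
$$

Let $\mu\ge1$ be a constant depending on $M$, chosen below, and assume $\kappa^2\ge C\mu$. Take

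$$
a=\mu n/\kappa^2,\qquad\theta_1=\theta_2=\theta=e_1+(\sqrt\mu/\kappa)e_2.
$$

In the notation of Appendix A.1, $\mu_1\le1$ and $\mu_j=\mu$ for $j\ge2$. Also $b=0$, $a\le J\le2a$, $\|\theta\|^2\le2$ and $\tau\le\sigma\sqrt{\ell/(\mu a)}$. Since $a\ge C_M\sigma^2(d+\ell)$, Lemma 6 applies.

The centered Gaussian $\Lambda_1(\theta)$ involves only coordinates 1 and 2. Its coefficients on $h_1$ and $g_2$ have magnitudes at least $\sigma_2\sqrt a/2$ and $\sigma_1\sqrt a/2$. So its variance is at least $\sigma^2a/4$. Consider three events:

1. $|\Lambda_1(\theta)|\ge\sigma\sqrt{a\ell}/2$ and $(\sigma_1^2-\sigma_2^2)\Lambda_1(\theta)\le0$.
2. The $(d-2)\times2$ matrix with rows $(g_j,h_j)_{j\ge3}$ has smallest singular value at least $\sqrt d/2$.
3. The event of Lemma 5 holds, and $|g_1|,|h_1|\le2\sqrt\ell$.

The first two are independent. For small $\delta$ and large $d$, they hold together with probability at least $\frac12\Pr(\mathcal N(0,1)\ge\sqrt\ell)>3\delta$. The third fails with probability at most $2\delta$. We work on the intersection, which has probability greater than $\delta$.

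Here $Q(t)=(t-1)^2|\theta|_t^2-2(t-1)\Lambda_t(\theta)+V(t)$. On $\mathcal I=[1/6,3]$, both $|\theta|_t^2$ and its derivative are $O(a)$. So $Q'(\hat t)=0$ and Lemma 5 give

$$
|\bar V'(\hat t)-2\Lambda_1(\theta)|\le Ca|\hat t-1|+C\sigma^2\sqrt{(d+\ell)\ell}.
$$

By (7) and the first event, the left side is at least $\zeta d/(C\mu)+\sigma\sqrt{a\ell}$. The last term on the right is at most $\sigma\sqrt{a\ell}/2$. Hence

$$
C|\hat t-1|\ge\sigma\sqrt{\ell/a}+\zeta d/(\mu a).
$$

In the standard coordinates, (4) reads

$$
(\hat\theta_2-\theta)_j=\frac{(\hat t-1)\,e_j^\top\theta+\hat t\,(\sigma_1g_j+\hat t\sqrt{\mu_j}\sigma_2h_j)/\sqrt{(H_1)_{jj}}}{1+\hat t^2\mu_j}.
$$

For $j=1$, the noise term is at most $C\sigma\sqrt{\ell/n}=C(\sqrt\mu/\kappa)\sigma\sqrt{\ell/a}\le|\hat t-1|/2$. By the second event, the coordinates $j\ge3$ have total norm at least $\sigma\sqrt{d/n}/(C\mu)$. So for an absolute constant $C_2\ge1$,

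$$
C_2\,\mathrm{err}\ge\sigma\sqrt{\frac\ell a}+\frac{\zeta d}{\mu a}+\frac\sigma\mu\sqrt{\frac dn}.
$$

Choose $\sqrt\mu=2C_2M$. Then $C_2M\tau$ is at most half of the first term. Substituting $a=\mu n/\kappa^2$ proves (10).

Now let $N'=N_\alpha-\sigma^2\kappa^2d$. For $\gamma\le1/2$ we have $\mathcal R(\gamma N')\ge c/\sqrt{2\gamma}$. Choose $\gamma=\gamma(M)$ so small that (10) at $n=\gamma N'$ implies failure. If this $n$ lies in the range of (10), then $n^\star\ge\gamma N'\ge\gamma N_\alpha/2$.

Otherwise $N'\le C_M\sigma^2\kappa^2(d+\ell)$. For small $c$, the term $\sigma^2\kappa^2\ell/c^2$ in $N'$ forces $\ell\le d$. The term $\zeta\kappa^2d/c$ then forces $\zeta\le\sigma^2/2$, so $\sigma_1^2\ge\sigma^2/4$. Thus $N_\alpha\le C_MN_{\rm opt}$, and (a) applies. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

The main step is to show that the target's noise affects the shared module no more than a small increase in the source's noise would. Write $R=8\sigma\sqrt p$, $\epsilon=\rho\sigma\sqrt p$ and $\Phi_*=\Phi(f^*)$. Define

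$$
G_x(f)=2\langle x,f-f^*\rangle-\|f-f^*\|^2,\qquad\Psi(x)=\sup_{f\in T}G_x(f).
$$

The function $\Psi$ is convex and $2R$-Lipschitz, and $0\le\Psi(x)\le w_1(x)^2$. For $A\in\mathbb R^r$, let

$$
\Gamma(A)=\sup_{f\in T}\Big[G_{\sigma_1g}(f)+2\sigma_2\langle h,(\Phi(f)-\Phi_*)A\rangle\Big]-\Psi(\sigma_1g).
$$

This function is convex in $A$. All suprema over $T$ can be taken over a countable dense subset.

**Lemma 7.** *Fix $A$ and $x\ge1$. Outside an event of probability $2e^{-x}$, the inequality $w_1(g)\le3\sqrt p$ implies*

$$
\Gamma(A)\le C\big(\epsilon^2\|A\|^2+\epsilon\sigma_2\|A\|\sqrt x\big).
$$

*Proof.* Let $\eta=\sigma_2\rho\|A\|$, and let $g'$ be an independent copy of $g$. Given $g$, the function $\Gamma(A)$ is $2\eta R$-Lipschitz in $h$. So $\Gamma(A)\le\mathbb E_h\Gamma(A)+C\eta R\sqrt x$, except with probability $e^{-x}$.

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (see Chatterjee, 2005). The Lipschitz property of $\Phi$ therefore gives

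$$
\mathbb E_h\Gamma(A)\le\mathbb E_{g'}\Psi(\sigma_1g+\eta g')-\Psi(\sigma_1g).
$$

Let $g_t=g\cos t+g'\sin t$ and $\phi=\arctan(\eta/\sigma_1)$. Then $\sigma_1g+\eta g'=(1+\xi)\sigma_1g_\phi$ with $0\le\xi\le\eta^2/(2\sigma_1^2)$. We claim that

$$
\Psi(\sigma_1g+\eta g')\le\Psi(\sigma_1g_\phi)+2\eta^2w_1(g_\phi)^2.
$$

If $\eta\ge\sigma_1$, this follows from $0\le\Psi\le w_1^2$. Otherwise $\xi\le1$, and it follows from the convexity bound $\Psi((1+\xi)z)\le(1-\xi)\Psi(z)+\xi\Psi(2z)$. Since $w_1$ is a seminorm, $\mathbb E_{g'}w_1(g_\phi)^2\le Cp$ when $w_1(g)\le3\sqrt p$.

It remains to compare $\Psi(\sigma_1g_\phi)$ with $\Psi(\sigma_1g)$. By smoothing, we may assume that $\Psi$ is differentiable. The difference is
$$\int_0^\phi\sigma_1\langle\nabla\Psi(\sigma_1g_t),\dot g_t\rangle\,dt,$$
and $\dot g_t$ is a standard Gaussian vector independent of $g_t$. So the difference has $L^x$ norm at most $C\phi\sigma_1R\sqrt x\le C\eta R\sqrt x$. The same holds for its conditional expectation given $g$. By Markov's inequality, that expectation is at most $C\eta R\sqrt x$, except with probability $e^{-x}$.

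Finally, $\eta^2p\le\epsilon^2\|A\|^2$ and $\eta R=8\epsilon\sigma_2\|A\|$. ∎

*Proof of Theorem 3.* Let $b=\|u_0-u^*\|$ and $\nu=\sigma_2\sqrt{r+\ell}$. The functions $w_1,w_2$ are 1-Lipschitz. So $w_1(g),w_2(h)\le3\sqrt p$ with probability at least $1-\delta/4$.

Put $D^2=\|\hat f-f^*\|^2+\|\hat u-u_0\|^2$. Comparing $(\hat f,\hat u)$ with $(f^*,u_0)$ gives $D^2\le2D(b+3\sigma\sqrt p)$. If $b\ge\sigma\sqrt p$, this proves the theorem. Otherwise $\hat f\in T$, and we write $\hat u=\Phi(\hat f)\hat A$ and $u_0=\Phi_*A_0$.

*A uniform bound on $\Gamma$.* Let $Z=\|u_0\|+\nu$. For each integer $k\ge0$, take a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points, and scale it by $2^{k+1}Z$. Its convex hull contains the ball of radius $2^kZ$.

Apply Lemma 7 at these points with $x=C(r+\ell+k)$, noting that $\sigma_2\sqrt x\le C2^k\nu$. The total failure probability is at most $\delta/4$. By convexity, $\Gamma\le C4^k\epsilon Z(\epsilon Z+\nu)$ on the $k$-th ball. Since $\|A_0\|\le Z$ and $\epsilon Z+\nu\le2Z$, we obtain

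$$
\Gamma(A)\le C(\epsilon Z+\nu)^2+C\epsilon\|A-A_0\|^2\qquad\text{for all }A. \tag{11}
$$

*Comparison with a source-only fit.* Choose $\tilde f\in T$ as a function of $g$ alone, with $G_{\sigma_1g}(\tilde f)\ge\Psi(\sigma_1g)-\nu^2$. Let $\tilde u=\Phi(\tilde f)A_0$. Then $\|\tilde u-u_0\|\le8\epsilon Z$, and $\tilde u$ is independent of $h$. With probability at least $1-\delta/2$,

$$
\sigma_2|\langle h,\tilde u-u_0\rangle|\le C\nu\epsilon Z,\qquad\sigma_2\|\Phi_*^\top h\|\le C\nu.
$$

Comparing $(\hat f,\hat u)$ with $(\tilde f,\tilde u)\in\mathcal M$ gives

$$
\begin{aligned}
\|\hat u-u^*\|^2&\le\|\tilde u-u^*\|^2+G_{\sigma_1g}(\hat f)-G_{\sigma_1g}(\tilde f)+2\sigma_2\langle h,\hat u-\tilde u\rangle\\
&\le(b+8\epsilon Z)^2+\nu^2+\Gamma(\hat A)+C\nu\|\hat A-A_0\|+C\nu\epsilon Z.
\end{aligned}
$$

The second line uses $\hat u-\tilde u=(\Phi(\hat f)-\Phi_*)\hat A+\Phi_*(\hat A-A_0)-(\tilde u-u_0)$.

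Since $\|\Phi(\hat f)-\Phi_*\|\le8\epsilon\le1/2$, we have $\|\hat A-A_0\|\le2(\|\hat u-u^*\|+b+8\epsilon Z)$. Substitute this and (11). For small $\epsilon$, the terms in $\|\hat u-u^*\|$ can be absorbed on the left. This leaves $\|\hat u-u^*\|\le C(b+\epsilon Z+\nu)$. ∎

*Proof of Corollary 4.* In each model we verify the value of $p$ and construct $\Phi$ with $\rho\le C\kappa/\sqrt n$. We also find $u_0$ with $\|u_0-u^*\|\le C\kappa s\|u^*\|$ and $\|u_0\|\le C\|u^*\|$. Theorem 3 then gives the claim.

*The linear model.* Each $f\in\mathcal F$ comes from a unique matrix $\Theta_f$ of rank at most $r$, and $\|\Theta_f-\Theta_{f'}\|_F\le\|f-f'\|/\sqrt\lambda$.

Let $Y$ have columns $X^{(i)\top}g^{(i)}$, where $g^{(i)}$ is the block of $g$ for source $i$. These columns are independent centered Gaussians with covariance at most $K\lambda I$, so $\mathbb E\|Y\|^2\le CK\lambda(d+k)$. Also $|\langle g,f-f^*\rangle|\le\sqrt{2r}\,\|Y\|\,\|\Theta_f-\Theta\|_F$. This gives $\mathbb Ew_1^2\le CKr(d+k)$. We have $\mathbb Ew_2^2\le d$, because $\mathcal U$ lies in the column span of $X_2$.

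Let $W\in\mathbb R^{k\times r}$ contain the right singular vectors of $\Theta$. For $f\in T$ we have $\|\Theta_f-\Theta\|<\vartheta$. So $\Theta_fW$ has rank $r$, and it has the same column span as any shared module producing $f$. Take

$$
\Phi(f)=X_2\Theta_fW\,(W^\top\Theta^\top H_2\Theta W)^{-1/2}.
$$

Then $\rho\le\kappa/(\vartheta\sqrt\lambda)=\kappa/\sqrt n$. Let $u_0$ be the projection of $u^*=X_2\theta_2$ onto the column span of $X_2\Theta$. It satisfies $\|u_0\|\le\|u^*\|$ and $\|u_0-u^*\|\le\kappa s\|u^*\|$.

*The ReLU model.* By Sauer's lemma, each task has at most $(e(m_1+m_2)/d)^d$ activation patterns. So $\mathcal F$ and $\mathcal U$ each lie in a union of that many subspaces of dimension at most $d$. A union bound over chi-squared tails gives the stated $p$.

Let $x$ be a standard Gaussian vector. The identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ and the symmetry of $x$ imply

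$$
\Pr\Big(|\mathrm{ReLU}(x^\top v)-\mathrm{ReLU}(x^\top v')|\ge\tfrac14\|v-v'\|\Big)\ge\tfrac12\Pr\big(|\mathcal N(0,1)|\ge\tfrac12\big)>0.3.
$$

These events are Boolean combinations of a bounded number of halfspaces, so they form a class of VC dimension $O(d)$. With probability at least $1-\delta$, all of their empirical frequencies exceed $1/4$. Hence

$$
\|\mathrm{ReLU}(X_1v)-\mathrm{ReLU}(X_1v')\|\ge\sqrt{m_1}\,\|v-v'\|/8\qquad\text{for all }v,v'. \tag{12}
$$

If $A_1\le0$, then $\|f-f^*\|\ge\|f^*\|\ge\sqrt n/8$, so $f\notin T$. Thus each $f\in T$ equals $\mathrm{ReLU}(X_1v)$ for a unique $v$, and every $B$ producing $f$ is a positive multiple of $v$. Take $\Phi(f)=\mathrm{ReLU}(X_2v)/\|\mathrm{ReLU}(X_2\theta_1)\|$.

The unit vectors along $\theta_1$ and $\theta_2$ are within $\sqrt2s$ of each other. So $u_0=\mathrm{ReLU}(X_2\theta_1)\|\theta_2\|/\|\theta_1\|$ satisfies $\|u_0-u^*\|\le\sqrt2\kappa s\|u^*\|\le\|u^*\|/2$. It follows that $\|\mathrm{ReLU}(X_2\theta_1)\|\ge\|X_2\|\|\theta_1\|/(2\kappa)$. With (12), this gives $\rho\le16\kappa/\sqrt n$. ∎
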